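# Which Symmetric Distributions Admit Modified Restricted Isometries with Few Rows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Modified Restricted Isometry Property of Foucart and Lai compares $\|A\mathbf x\|_p$, for $t$-sparse $\mathbf x\in\mathbb R^N$, with the $L_p$-(quasi)norm of $\sum_j x_j\xi_j$, where the $\xi_j$ are independent symmetric random variables in $L_p$. We determine, for identically distributed $\xi_j$, when some matrix with $O(t\ln(eN/t))$ rows has this property at every fixed accuracy $\delta$. For $0<p\le1$ this is always the case. A Latin hypercube matrix with $C\delta^{-2}t\,(\ln(eN/t)+p^{-1}\ln(2/\delta))$ rows suffices, with $C$ absolute, even if the distributions differ. For $1<p\le2$ it is the case exactly when the truncated variance $V$ satisfies $V(u^2)/V(u)\to1$. For $p>2$ it is never the case.

## 1 Introduction

Compressed Sensing relies on matrices with few rows that nearly preserve the size of sparse vectors. The size is classically Euclidean. Foucart and Lai [7] proposed instead to adapt it to a probability distribution. Let $\xi_1,\dots,\xi_N$ be independent symmetric random variables with $0<\mathbf E|\xi_j|^p<\infty$, and set

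$$\|\mathbf x\|_{\xi,p}:=\Big(\mathbf E\Big|\sum_{j=1}^N x_j\xi_j\Big|^p\Big)^{1/p}.$$

An $m\times N$ matrix $A$ has the Modified Restricted Isometry Property of order $t$ and accuracy $\delta\in(0,1)$ if

$$(1-\delta)\,m\,\|\mathbf x\|_{\xi,p}^p\le\|A\mathbf x\|_p^p\le(1+\delta)\,m\,\|\mathbf x\|_{\xi,p}^p\qquad\text{for all $t$-sparse }\mathbf x\in\mathbb R^N.\tag{1}$$

When the $\xi_j$ are copies of a pre-Gaussian variable $\xi$, it is shown in [7] that a matrix of independent copies of $\xi$ satisfies (1) with $m$ of order $t\ln(eN/t)$. The preprint treats $p\le1/3$, and the published version treats $p=1$. The Gaussian case is due to Chartrand and Staneva [4].

Such a matrix needs a tail assumption (see Remark 4.1). However, (1) makes sense for any matrix, so one may ask whether the assumption is needed by the quasinorm itself. For which $\xi$ and $p$ does *some* matrix with so few rows satisfy (1)?

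Several results can be read as special cases of this question. An $r$-stable variable with $p<r\le2$ yields a multiple of $\|\mathbf x\|_r$, and $\|\mathbf x\|_p$ appears in the limit $r\downarrow p$. Berinde et al. [2] treated the limiting case $r=p=1$ with expanders, using $O(\delta^{-2}t\ln(eN/t))$ rows. Friedland and Guédon [9] treated $p<r<2$, $p\le1$, with constants depending on $p$ and $r$, and with distortion close to one when $p>2r/(r+2)$. Allen-Zhu, Gelashvili, and Razenshteyn [1] showed that for $r=p\in(1,2)$ and large $N$, about $t^p$ rows are needed. The case $t=N$ is the embedding problem for subspaces of $L_p$, for which linear bounds were recently obtained by Reis and Rothvoss [13] ($p=1$) and by Dai and Kosov [5] ($1<p<2$). Those bounds need no independence, but they do not reduce the dimension below $N$.

Our first theorem removes every tail assumption for exponents at most one, which we denote by $q$.

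**Theorem 1.1** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<q\le1$, $0<\delta<1$, $1\le t\le N$, and let $\xi_1,\dots,\xi_N$ be independent symmetric random variables with $0<\mathbf E|\xi_j|^q<\infty$. If*

$$m\ge c_1\,\frac{t}{\delta^2}\Big(\ln\frac{eN}{t}+\frac1q\ln\frac2\delta\Big),\tag{2}$$

*then the random matrix* (6), *with $\eta$ a suitable absolute multiple of $\delta$, satisfies* (1) *for $p=q$ with probability at least $1-3\exp(-c_2\delta^2m/t)\ge1/2$.*

In particular, sparse vectors of $\ell_r^N$ are mapped almost isometrically into $\ell_q^m$ with one bound for all $r\in[q,2]$. A single construction thus covers the range from expanders to Gaussian matrices. In Section 6 we show that the order $t\ln(eN/t)$, the exponent of $\delta$, and the independence assumption cannot be dispensed with.

For larger exponents the distribution matters. Let the $\xi_j$ be copies of $\xi$. We call $(\xi,p)$ *admissible* if, for every $\delta\in(0,1)$, there is a constant $C(\xi,p,\delta)$ such that, for all $1\le t\le N$, some matrix with $m\le C(\xi,p,\delta)\,t\ln(eN/t)$ rows satisfies (1). We write $V(u):=\mathbf E(\xi^2\mathbf 1_{|\xi|\le u})$.

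**Theorem 1.2** *Let $\xi$ be symmetric with $0<\mathbf E|\xi|^p<\infty$. The pair $(\xi,p)$ is admissible if and only if either $p\le1$, or $1<p\le2$ and*

$$\lim_{u\to\infty}V(u^2)/V(u)=1.\tag{3}$$

*If $1<p<2$ and* (3) *fails, then for every $\alpha<p$ there is a $\delta>0$ such that, for infinitely many $t$, Property* (1) *with $N=t^4$ forces $m>t^\alpha$.*

Condition (3) lies strictly between finite variance and attraction to the Gaussian law. It holds for a density with tails $|u|^{-3}/\ln|u|$, and it fails for a density with tails $|u|^{-3}$.

The paper is organized as follows. Section 2 collects facts about nets and sums of independent variables. Section 3 constructs the matrix, whose columns are randomly permuted and signed lists of quantiles, with the extreme quantiles replaced by an average. Section 4 proves Theorem 1.1 by splitting $|\sum_jx_j\xi_j|^q$ into three terms. The first is additive and is integrated almost exactly by the construction, the second is controlled by an expansion property, and the third concentrates uniformly over all distributions. Section 5 proves Theorem 1.2, and Section 6 contains the lower bounds.

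## 2 Preliminaries

If $X,Y$ are independent and $Y$ is symmetric, then $|X|\le\max(|X+Y|,|X-Y|)$ gives

$$\mathbf E|X|^p\le2\,\mathbf E|X+Y|^p.\tag{4}$$

For $p\ge1$ the factor $2$ can be dropped by convexity. In particular, $\|\mathbf x\|_{\xi,p}>0$ for $\mathbf x\ne0$. We start with the usual net argument.

**Lemma 2.1** *Let $0<p\le2$, $\bar p:=\min(p,1)$, and $0<\epsilon\le1/3$. There is a set $\mathcal U$ of at most $(eN/t)^t(1+2/\epsilon)^{t/\bar p}$ vectors, all $t$-sparse and normalized in $\|\cdot\|_{\xi,p}$, with the following property. If $|m^{-1}\|A\mathbf u\|_p^p-1|\le\epsilon$ for all $\mathbf u\in\mathcal U$, then the inequalities* (1) *hold with $9\epsilon$ in place of $\delta$.*

**Proof.** By the volumetric estimate [7, Lemma 2.2 of the preprint], the unit sphere of each $t$-dimensional coordinate subspace has an $\epsilon$-net for the metric $\|\mathbf x-\mathbf u\|_{\xi,p}^{\bar p}$ with at most $(1+2/\epsilon)^{t/\bar p}$ points. Let $\mathcal U$ be the union of these nets. The function $G(\mathbf x):=(m^{-1/p}\|A\mathbf x\|_p)^{\bar p}$ is subadditive, so its maximum $G^*$ on such a sphere satisfies $G^*\le1+\epsilon+\epsilon G^*$. Hence $G^*\le1+3\epsilon\le2$, and $G\ge1-\epsilon-\epsilon G^*\ge1-3\epsilon$ on the sphere. It remains to raise these bounds to the power $p/\bar p\in[1,2]$. ■

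The next two lemmas are explicit forms of classical estimates, see e.g. [11]. In both, $Y_1,\dots,Y_N$ are independent and symmetric, and $S:=\sum_jY_j$.

**Lemma 2.2** *Let $p>0$ and $\mathbf E|S|^p\le1$. With $v:=32^{1/p}$, set*

$$W:=\sum_jY_j\mathbf 1_{|Y_j|\le v},\qquad Z_j:=|Y_j|^p\mathbf 1_{|Y_j|>v},\qquad\lambda(u):=\sum_j\mathbf P(Z_j>u).$$

*Then*

$$\lambda(u)\le\min\Big(\frac18,\frac4u\Big),\qquad\sum_j\mathbf EZ_j=\int_0^\infty\lambda(u)\,du\le4,\qquad\mathbf EW^2\le2v^2.\tag{5}$$

**Proof.** Lévy's inequality $\mathbf P(\max_j|Y_j|>w)\le2\mathbf P(|S|>w)$ gives

$$1-e^{-\lambda(u)}\le\mathbf P(\max_jZ_j>u)\le2\,\mathbf P(|S|^p>\max(u,32))\le1/16.$$

Thus $\lambda(u)\le4\mathbf P(|S|^p>\max(u,32))$, which implies the first two claims.

Changing the signs of the terms with $|Y_j|>v$ turns $S$ into $2W-S$ and preserves its distribution. Hence $\mathbf P(|W|>v)\le2\mathbf P(|S|>v)\le1/16$. With $s:=\mathbf EW^2/v^2$, we have $\mathbf EW^4\le(3s^2+s)v^4$. If $s>2$, the Paley–Zygmund inequality would give $\mathbf P(|W|>v)\ge s^2/(4(3s^2+s))\ge1/14$, a contradiction. ■

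**Lemma 2.3** *Let $1<r<2$, $\rho_r(y):=\min(y^2,|y|^r)$, and $\Sigma:=\sum_j\mathbf E\rho_r(Y_j)$. Then $\|S\|_{L_r}\le\Sigma^{1/2}+\Sigma^{1/r}$. If $\|S\|_{L_r}\le1$, then $\Sigma\le2052\,\|S\|_{L_r}$.*

**Proof.** Write $Y_j=Y_j'+Y_j''$ with $Y_j':=Y_j\mathbf 1_{|Y_j|\le1}$. The first claim follows from $\mathbf E(\sum Y_j')^2\le\Sigma$ and $\mathbf E|\sum Y_j''|^r\le\mathbf E(\sum Y_j''^2)^{r/2}\le\Sigma$. If $0<s:=\|S\|_{L_r}\le1$, then Lemma 2.2 applied to the $Y_j/s$ gives $\Sigma/s\le\sum_j\mathbf E\rho_r(Y_j/s)\le2\cdot32^2+4$. ■

We also use an inequality of Carlen, Lieb, and Loss [3, Theorem 1.1].

**Theorem 2.1** *If $\pi$ is a uniformly random permutation of $\{1,\dots,m\}$ and $g_1,\dots,g_m$ are nonnegative functions, then*

$$\mathbf E\prod_{i=1}^mg_i(\pi(i))\le\prod_{i=1}^m\Big(\frac1m\sum_{k=1}^mg_i(k)^2\Big)^{1/2}.$$

## 3 Latin Hypercube Matrices

We work in the setting of Theorem 1.1. Fix $0<\eta\le1/8$ and put $\theta:=\eta/t$. Let $\omega=(\sigma_j,U_j)_{j\le N}$ be uniformly distributed on $(\{\pm1\}\times(0,1))^N$. We may assume that $\xi_j=\sigma_jQ_j(U_j)$ with $Q_j\ge0$ nonincreasing. Define

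$$\widetilde Q_j(u):=\Big(\frac1\theta\int_0^\theta Q_j^q\Big)^{1/q}\quad\text{for }u\le\theta,\qquad\widetilde Q_j(u):=Q_j(u)\quad\text{for }u>\theta.$$

This function is bounded and nonincreasing. We set $\tilde\xi_j:=\sigma_j\widetilde Q_j(U_j)$.

Now take uniformly random permutations $\pi_j$ of $\{1,\dots,m\}$, random signs $\sigma_{i,j}$, and variables $U'_{i,j}$ uniform on $(0,1)$, all independent. The entries of our matrix are

$$a_{i,j}:=\sigma_{i,j}\,\widetilde Q_j(U_{i,j}),\qquad\text{where}\quad U_{i,j}:=\frac{\pi_j(i)-U'_{i,j}}m.\tag{6}$$

We write $\omega_i:=(\sigma_{i,j},U_{i,j})_{j\le N}$ and, for a function $h$ of $\omega$,

$$\overline h:=\frac1m\sum_{i=1}^mh(\omega_i).$$

The array $(U_{i,j})$ is a Latin hypercube sample [12], and it is known that such samples filter out the additive part of an integrand [14]. Randomly permuted and signed quantiles of a stable law were used by Johnson and Schechtman [10] to embed $\ell_r^n$ into $\ell_1^{Cn}$.

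We first check that flattening the tails hardly changes the quasinorm of sparse vectors.

**Lemma 3.1** *Every $t$-sparse $\mathbf x$ satisfies $\big|\|\mathbf x\|_{\tilde\xi,q}^q-\|\mathbf x\|_{\xi,q}^q\big|\le8\eta\,\|\mathbf x\|_{\xi,q}^q$.*

**Proof.** We replace the terms $Y=x_j\xi_j$ by $\widetilde Y=x_j\tilde\xi_j$ one at a time. Let $X$ be the current sum of the other terms. The variables $Y$ and $\widetilde Y$ agree off $\{U_j\le\theta\}$, and $|Y|^q$ and $|\widetilde Y|^q$ have the same integral over this event. Since $\big||X+y|^q-|y|^q\big|\le|X|^q$ for all $y$, Inequality (4) gives

$$\big|\mathbf E|X+\widetilde Y|^q-\mathbf E|X+Y|^q\big|\le2\theta\,\mathbf E|X|^q\le4\theta\,\mathbf E|X+Y|^q.$$

We conclude with $(1-4\theta)^t\ge1-4\eta$ and $(1+4\theta)^t\le1+8\eta$. ■

The rows are dependent, but this costs only a factor two in Chernoff bounds. For a single permutation, this use of Theorem 2.1 appears in Eberhard's paper [6].

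**Lemma 3.2** *Every bounded measurable $h$ satisfies $\mathbf E\exp(m\overline h/2)\le(\mathbf Ee^{h(\omega)})^{m/2}$.*

**Proof.** Fix $j$. Given $\pi_j$, the pairs $(\sigma_{i,j},U_{i,j})$, $i\le m$, are independent. Theorem 2.1 applied to conditional expectations, followed by Jensen's inequality, gives

$$\mathbf E\prod_ig_i(\sigma_{i,j},U_{i,j})\le\prod_i\big(\mathbf E\,g_i(\sigma_j,U_j)^2\big)^{1/2}$$

for all nonnegative $g_i$. We apply this to $\prod_ie^{h(\omega_i)/2}$ one column at a time, conditionally on the remaining columns. After the $j$-th step, each factor is the square root of the average of $e^h$ over the first $j$ coordinates. The case $j=N$ is the claim. ■

The last ingredient is a weighted form of lossless expansion. It does not involve the distributions.

**Lemma 3.3** *Suppose that $\Lambda:=\eta^2m/t\ge4\ln(eN/t)$. The following event $\mathcal E$ has probability at least $1-2e^{-\Lambda/2}$: for all $\beta_1,\dots,\beta_N\in\{0\}\cup[\theta,1]$ with $\sum_j\beta_j\le\eta$,*

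$$\frac1m\sum_{i=1}^m\big(\operatorname{card}\{j:U_{i,j}\le\beta_j\}-1\big)_+\le16\,\eta\sum_j\beta_j.$$

**Proof.** Rounding $\beta_j$ up to a multiple of $\theta$ at most doubles it. It therefore suffices to prove the bound with $8$ in place of $16$ when $\beta_j=k_j\theta$, with integers $k_j\ge0$ of sum $k\in[1,2t]$.

Fix such integers. Set $\mu:=k\theta$, $n(\omega):=\operatorname{card}\{j:U_j\le\beta_j\}$, and $z:=2et/k\ge e$. Since $\mathbf P(n\ge\ell)\le\mu^\ell/\ell!$ and $z\mu=2e\eta\le1$,

$$\mathbf Ez^{(n-1)_+}\le1+\sum_{\ell\ge2}\frac{z^{\ell-1}\mu^\ell}{\ell!}\le1+z\mu^2\le e^{2e\eta\mu}.$$

Lemma 3.2 and Markov's inequality give

$$\mathbf P\big(\overline{(n-1)_+}>8\eta\mu\big)\le z^{-4\eta\mu m}e^{e\eta\mu m}\le z^{-\eta\mu m}=z^{-k\Lambda}.$$

The number of choices with sum $k$ is at most

$$\binom{N+k}{k}\le\Big(\frac{3eN}k\Big)^k=\Big(\frac{3N}{2t}\,z\Big)^k\le z^{k(1+\ln(3N/2t))}\le z^{k\Lambda/2}.$$

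Hence $\mathcal E$ fails with probability at most $\sum_{k\ge1}e^{-k\Lambda/2}\le2e^{-\Lambda/2}$. ■

## 4 Modified Restricted Isometry Property for $q\le1$

The central step is a tail estimate for a fixed vector, valid on the event $\mathcal E$.

**Theorem 4.1** *There is an absolute constant $C_0\ge1$ such that, if $m\ge t/\eta^2$ and $\|\mathbf x\|_{\tilde\xi,q}=1$, then the matrix* (6) *satisfies*

$$\mathbf P\Big(\mathcal E\cap\big\{|m^{-1}\|A\mathbf x\|_q^q-1|>C_0\eta\big\}\Big)\le2\exp(-\eta^2m).$$

**Proof.** We apply Lemma 2.2 with $p=q$ to $Y_j:=x_j\tilde\xi_j$ and keep its notation. Since $m^{-1}\|A\mathbf x\|_q^q=\overline{|S|^q}$, we have to compare $\overline{|S|^q}$ with $\mathbf E|S|^q$. Let $n(u):=\operatorname{card}\{j:Z_j>u\}$, and let

$$D:=\sum_jZ_j-\max_jZ_j=\int_0^\infty(n(u)-1)_+\,du.$$

With $B:=4/\eta$, write $D=D'+D''$, where $D'$ is the integral over $(0,B)$. The $q$-triangle inequality gives $\big||S|^q-\max_jZ_j\big|\le|W|^q+D$. Hence $R:=|S|^q-\sum_jZ_j$ satisfies $|R|\le|W|^q+2D$. Put $H:=|W|^q+2D'$, and let $R'$ be the point of $[-H,H]$ nearest to $R$. Then

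$$|S|^q=\sum_jZ_j+R'+R'',\qquad|R'|\le H,\qquad|R''|\le2D''.$$

*The additive term.* Each $Z_j$ is a nonincreasing function of $U_j$ that is constant on $(0,\theta]$, so $\sup Z_j\le\mathbf EZ_j/\theta$. Each interval $((k-1)/m,k/m)$ contains exactly one of the points $U_{1,j},\dots,U_{m,j}$. Thus $\overline{Z_j}$ is a Riemann sum of a monotone function, and

$$\sum_j|\overline{Z_j}-\mathbf EZ_j|\le\sum_j\frac{\sup Z_j}m\le\frac4{\theta m}\le4\eta.\tag{7}$$

*The term $R''$.* Fix $u\ge B$ and set $\beta_j:=\mathbf P(Z_j>u)$. The same two properties of $Z_j$ show that $\beta_j\in\{0\}\cup[\theta,1]$ and that $Z_j>u$ implies $U_j\le\beta_j$. Moreover, $\sum_j\beta_j=\lambda(u)\le\eta$ by (5). On $\mathcal E$ we therefore have $\overline{(n(u)-1)_+}\le16\eta\lambda(u)$, and integration gives $\overline{D''}\le64\eta$. From $(n-1)_+\le\binom n2$ we also get $\mathbf ED''\le\frac12\int_B^\infty\lambda^2\le2\eta$. Consequently,

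$$|\overline{R''}-\mathbf ER''|\le132\,\eta\qquad\text{on }\mathcal E.\tag{8}$$

*The term $R'$.* Using $\cosh y\le1+y^2$ for $|y|\le1$ and (5), we obtain $\mathbf Ee^{|W|/v}\le2e^2$. Note also that $|W|^q\le32(1+|W|/v)$. As for $D'$, we have $D'\le Bn(0)$ and

$$D'^2=2\int_0^B\!\!\int_0^u(n(u')-1)_+(n(u)-1)_+\,du'\,du\le2n(0)\int_0^Bu\binom{n(u)}2du.$$

Expanding the binomial coefficient as a sum over pairs and using independence, we find

$$\mathbf E\Big[e^{2n(0)}\binom{n(u)}2\Big]\le\frac{\lambda(u)^2}2\,e^4\exp\big((e^2-1)\lambda(0)\big)\le\frac{e^5}2\lambda(u)^2.$$

Since $u\lambda(u)\le4$, it follows that

$$\mathbf E\big(D'^2e^{D'/B}\big)\le e^5\int_0^Bu\lambda(u)^2\,du\le16e^5.$$

Let $b:=\eta/64$. In view of $H\le\max(2|W|^q,4D')$, these estimates give $\mathbf E(H^2e^{bH})\le K$ for an absolute constant $K$, which we take to be at least $2^{14}$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ then yields $\mathbf E\exp(\pm b(R'-\mathbf ER'))\le\exp(b^2K/2)$. By Lemma 3.2 and Markov's inequality,

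$$\mathbf P\big(|\overline{R'}-\mathbf ER'|>bK\big)\le2\exp(-mb^2K/4)\le2\exp(-\eta^2m).\tag{9}$$

The result follows from (7), (8), and (9), with $C_0:=136+K/64$. ■

We can now establish Theorem 1.1. Take $\eta:=\delta/(30C_0)$, and let $\mathcal U$ be the set given by Lemma 2.1 for $\|\cdot\|_{\tilde\xi,q}$ and $\epsilon=\delta/30$. If $c_1$ is large enough, (2) guarantees that $\Lambda\ge4\ln(eN/t)$ and $2\operatorname{card}(\mathcal U)\le e^{\eta^2m/2}$. By Lemma 3.3 and Theorem 4.1, the hypothesis of Lemma 2.1 fails with probability at most

$$2e^{-\Lambda/2}+e^{-\eta^2m/2}\le3e^{-\Lambda/2}\le1/2.$$

When it holds, (1) is valid for $\tilde\xi$ with accuracy $3\delta/10$. By Lemma 3.1, it is then valid for $\xi$ with accuracy $\delta$.

**Remark 4.1** *Independent copies of $\xi$ cannot replace* (6). *Already for $t=1$, Property* (1) *forces $|a_{i,j}|^q\le2m\mathbf E|\xi|^q$ for all $i,j$. If this has probability at least $1/2$ for all $N$, with $m=O(\ln(eN))$, then $\mathbf P(|\xi|^q>2m\mathbf E|\xi|^q)\le1/N$. Thus $|\xi|^q$ must have an exponential tail.*

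## 5 Exponents Larger than One

In this section the $\xi_j$ are copies of $\xi$, and $1<p<2$ until the last paragraph. The constants $c,C$ may depend on $\xi$ and $p$. For $1<r<2$, we introduce

$$L_r(u):=u^2\,\mathbf E\rho_r(\xi/u)=\mathbf E\big(|\xi|^r\min(|\xi|,u)^{2-r}\big)\ge V(u),\qquad L:=L_p.$$

The function $L$ is positive, finite, and nondecreasing, while $L(u)/u^{2-p}$ is nonincreasing.

**Lemma 5.1** *Condition* (3) *implies $L_r(u)\sim V(u)$ as $u\to\infty$ for every $r\in(1,2)$. Conversely, $L(u^2)/L(u)\to1$ implies* (3).

**Proof.** Assume (3) and fix a small $\epsilon>0$. For large $u$ we have $V(2w)\le(1+\epsilon)V(w)$ for all $w\ge u$. The first claim follows from

$$L_r(u)-V(u)\le\sum_{k\ge0}2^{k(r-2)}\big(V(2^{k+1}u)-V(2^ku)\big)\le\epsilon V(u)\sum_{k\ge0}\big(2^{r-2}(1+\epsilon)\big)^k.$$

For the converse, the inequality $(1-2^{p-2})(L(u)-V(u))\le L(u)-L(u/2)$ shows that $V\sim L$. ■

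**Theorem 5.1** *If $1<p<2$ and* (3) *holds, then $(\xi,p)$ is admissible.*

**Proof.** It suffices to treat $t\ge t_0(\xi,p,\delta)$. For smaller $t$, one takes a matrix of order $t_0$ with $\max(N,t_0)$ columns and keeps $N$ of them. Below, $o(1)$ refers to $t\to\infty$ and is uniform in $N$ and $\mathbf x$. Set

$$r:=\frac{p+2}2,\qquad M:=t^{(2-r)/16},\qquad\hat\xi:=\xi\mathbf 1_{|\xi|\le M}.$$

Lemma 5.1 and finitely many applications of (3) give $L(t)\sim V(t)\sim V(M)$. Let $A$ consist of independent copies of $\hat\xi$, with $m\ge t\ln(eN/t)$.

Fix a $t$-sparse $\mathbf x$ with $\|\mathbf x\|_{\xi,p}=1$. On its support put $u_j:=1/|x_j|$, so that $u_j\ge\|\xi\|_{L_p}$. Lemma 2.3 gives

$$\sum_jx_j^2L(u_j)\le C,\qquad\text{hence}\quad\|\mathbf x\|_2\le C.\tag{10}$$

Since $L_r\le CL$ on $[\|\xi\|_{L_p},\infty)$, Lemma 2.3 also gives

$$\|\mathbf x_J\|_{\hat\xi,r}\le C\qquad\text{for every index set }J.\tag{11}$$

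*Effect of the truncation.* Let $L^*(u):=u^2\mathbf E\rho_p((\xi-\hat\xi)/u)$. For $M\le u\le t$, we have $L^*(u)=L(u)-V(M)=o(L(u))$. For $u<M$, we have $L^*(u)=(u/M)^{2-p}L^*(M)$ and $L(u)\ge(u/M)^{2-p}L(M)$, so the same estimate holds. The indices with $u_j>t$ contribute at most $t^{1-p}\mathbf E|\xi|^p$ to $\sum_jx_j^2L^*(u_j)$. By (10) this sum is $o(1)$, and Lemma 2.3 yields

$$\|\mathbf x\|_{\hat\xi,p}=1+o(1).\tag{12}$$

*Large entries.* Write $\mathbf x=\mathbf y+\mathbf z$, where $\mathbf y$ retains the entries with $|x_j|>t^{-1/4}$. By (10), $\mathbf y$ is $k$-sparse with $k:=\lceil C\sqrt t\rceil\le t$. Let $\mathcal F$ be the event that $m^{-1}\|A\mathbf w\|_r^r\le4\|\mathbf w\|_{\hat\xi,r}^r$ for all $k$-sparse $\mathbf w$.

If $\|\mathbf w\|_{\hat\xi,r}=1$, then $\|\mathbf w\|_2\le C$ by the inequalities of Jensen and Khintchine. Hoeffding's inequality shows that $|(A\mathbf w)_i|^r$ has subexponential norm at most $CM^2$. Bernstein's inequality then gives

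$$\mathbf P\big(|m^{-1}\|A\mathbf w\|_r^r-1|>1/3\big)\le2\exp(-cm/M^4)\le2\exp\big(-ct^{3/4}\ln(eN/t)\big).$$

The net of Lemma 2.1 for order $k$ and $\epsilon=1/3$ has at most $\exp(C\sqrt t\,\ln(et)\ln(eN/t))$ points. Therefore $\mathbf P(\mathcal F)=1-o(1)$.

*Small entries.* By (10), the variance $V(M)\|\mathbf z\|_2^2$ of $(A\mathbf z)_i$ is at most $C$. Its summands are bounded by $Mt^{-1/4}\le t^{-1/8}$. For $s\le t^{1/8}$, Bernstein's inequality gives $\mathbf P(|(A\mathbf z)_i|>s)\le2e^{-cs^2}$. For $s>t^{1/8}$, Hoeffding's inequality gives the bound $2e^{-cs^2/M^2}\le2e^{-cs^r}$. Hence $\mathbf E\exp(c|(A\mathbf z)_i|^r)\le e$ for a smaller $c$, and so $\mathbf P(\|A\mathbf z\|_r^r>Cm)\le e^{-m}$.

*Conclusion.* On $\mathcal F$, outside an event of probability $e^{-m}$, the last two steps and (11) show that both the empirical mean and the expectation of $|(A\mathbf x)_i|^r$ are at most $C$. Replacing $|(A\mathbf x)_i|^p$ by $\min(|(A\mathbf x)_i|,K)^p$ thus changes its empirical mean and its expectation by at most $CK^{p-r}$. We choose $K$ and $t_0$ large in terms of $\delta$, use (12), and apply Hoeffding's inequality to these bounded variables. This gives

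$$\mathbf P\Big(\mathcal F\cap\big\{|m^{-1}\|A\mathbf x\|_p^p-1|>\delta/9\big\}\Big)\le3\exp(-c_\delta m)$$

with $c_\delta=c_\delta(\xi,p)>0$. A union bound over the net of Lemma 2.1 for $\epsilon=\delta/9$ finishes the proof. ■

For the converse, we begin by bounding the entries of the matrix, as is done for $\ell_p$-norms in [1]. We then use the following form of the central limit theorem. If $X$ is a sum of independent symmetric variables bounded by $\tau$, then

$$\|X\|_{L_p}=(g_p+o(1))\,\|X\|_{L_2}\qquad\text{uniformly as }\tau/\|X\|_{L_2}\to0,\tag{13}$$

where $g_p$ is the $L_p$-norm of a standard Gaussian. This follows from Lindeberg's theorem and uniform integrability, since $p<2$.

**Theorem 5.2** *Let $1<\alpha<p<2$. Suppose that, for every $\delta\in(0,1)$ and all sufficiently large $t$, some matrix with $N=t^4$ columns and $m\le t^\alpha$ rows satisfies* (1). *Then* (3) *holds.*

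**Proof.** Let $\phi(k):=\|\xi_1+\dots+\xi_k\|_{L_p}$ and $\psi(k):=\phi(k)/\sqrt k$. We first show that

$$\psi(t)\le(1+o(1))\,\psi(k)\qquad\text{as }k\to\infty,\text{ uniformly for }k\le t\le k^{16}.\tag{14}$$

Fix $\delta$, take $t$ large and $t^{\alpha/p}\le k\le t$, and divide the matrix by $m^{1/p}$. No row has $t$ entries of modulus greater than $\tau:=2\phi(t)/t$, since the vector of their signs would violate (1). So at least $N-mt\ge t^4/2$ columns have all their entries bounded by $\tau$.

Draw indices $J_1,\dots,J_t$ independently and uniformly among these columns. With independent random signs $\sigma_\ell$, set $\mathbf x^{(k)}:=\sum_{\ell\le k}\sigma_\ell\mathbf e_{J_\ell}$. An index is repeated with probability at most $t^{-2}$, and $\|\mathbf x^{(k)}\|_{\xi,p}\le t\phi(k)$ in all cases. Since $p<2$,

$$\mathbf E\|\mathbf x^{(k)}\|_{\xi,p}^p=(1+o(1))\,\phi(k)^p.$$

Each $(A\mathbf x^{(k)})_i$ is a sum of $k$ independent symmetric variables bounded by $\tau$, with a common variance $s_i^2$. For the rows with $ks_i^2\ge\tau^2\ln t$, (13) gives

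$$\mathbf E|(A\mathbf x^{(t)})_i|^p=(1+o(1))(t/k)^{p/2}\,\mathbf E|(A\mathbf x^{(k)})_i|^p.$$

The other rows contribute to $\mathbf E\|A\mathbf x^{(t)}\|_p^p$ at most

$$m\Big(\frac{t\tau^2\ln t}k\Big)^{p/2}\le2^p\,t^{(\alpha-p)/2}(\ln t)^{p/2}\phi(t)^p=o(\phi(t)^p).$$

Summing over the rows and using (1), we get $(1-\delta-o(1))\psi(t)^p\le(1+\delta+o(1))\psi(k)^p$. As $\delta$ is arbitrary, this proves (14) for $t\le k^{p/\alpha}$. A bounded number of iterations gives the full range.

We now transfer (14) to $L$. Let $k(u):=\lceil u^2/L(u)\rceil$. This is nondecreasing, and $cu^p\le k(u)\le Cu^2$ for large $u$. Since $k(u)\mathbf E\rho_p(\xi/u)\to1$, Lemma 2.3 gives $\phi(k(u))\asymp u$, that is, $\psi(k(u))^2\asymp L(u)$. For large $u$ we have $k(u^4)\le k(u^{1/2})^{16}$, so (14) implies $L(u^4)\le CL(u^{1/2})$.

Put $K:=\ln u$. Each of $[u^{1/2},u]$ and $[u^2,u^4]$ contains a number of disjoint intervals $[w/K^2,w]$ that tends to infinity with $u$. By the pigeonhole principle, there are $w_1\in[u^{1/2},u]$ and $w_2\in[u^2,u^4]$ such that $L(w/K^2)\sim L(w)$ for $w=w_1,w_2$.

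For such a $w$, write $\xi=\xi'+\xi''$ with $\xi':=\xi\mathbf 1_{|\xi|\le w/K}$. Comparing the integrands that define $L(w)$ and $L(w/K^2)$ on $\{|\xi|>w/K\}$, we find

$$(1-K^{p-2})\,w^2\,\mathbf E\rho_p(\xi''/w)\le L(w)-L(w/K^2)=o(L(w)).$$

By Lemma 2.3, a sum of $k(w)$ independent copies of $\xi''$ has $L_p$-norm $o(w)$. Moreover, $\mathbf E\xi'^2=L(w)-w^2\mathbf E\rho_p(\xi''/w)\sim L(w)$. By (13), a sum of $k(w)$ independent copies of $\xi'$ has $L_p$-norm $(g_p+o(1))w$. Therefore $\psi(k(w))^2\sim g_p^2L(w)$, and (14) yields

$$1\le\frac{L(u^2)}{L(u)}\le\frac{L(w_2)}{L(w_1)}\le1+o(1).$$

Lemma 5.1 now gives (3). ■

Theorems 1.1, 5.1, and 5.2 establish Theorem 1.2 for $p<2$. For $p=2$, Condition (3) is automatic and (1) is the classical Restricted Isometry Property, which Gaussian matrices satisfy with the required number of rows. For $p>2$, Khintchine's inequality gives $\|\mathbf x\|_{\xi,p}\asymp\|\mathbf x\|_2$, and a classical argument applies. With $t=N$, Property (1) forces every row $\mathbf a_i$ to satisfy $\|\mathbf a_i\|_2^p\le Cm$. For a standard Gaussian vector $\mathbf g$, we obtain $cmN^{p/2}\le\mathbf E\|A\mathbf g\|_p^p\le Cm^2$. Hence $m\ge cN^{p/2}$, and $(\xi,p)$ is not admissible.

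## 6 Lower Bounds for $q\le1$

We return to Theorem 1.1 and examine its sharpness. The constants $c,C$ are now absolute. Note that (1) always forces $m\ge t$.

**Theorem 6.1** *Let $0<q\le1$ and $2\le t\le N$, and let the $\xi_j$ be copies of a symmetric $\xi$ with $0<\mathbf E|\xi|^q<\infty$.*

*(a) For every such $\xi$, Property* (1) *with $p=q$ and $\delta\le1/2$ implies $m\ge c\,q\,t\ln(eN/t)$.*

*(b) Given $0<\delta\le1/200$, there is a $\xi$, depending on $q$, $N$, and $\delta$, for which* (1) *with $p=q$ implies*

$$\ln(N/t)\le C\,(1+\delta^2m/t)\ln(2m/t).$$

Taking $\ln(N/t)\approx1/\delta$ in (b) shows that $\delta^{-2}$ in (2) cannot be replaced by $\delta^{-a}$ for any $a<2$.

**Proof.** (a) We use the packing argument of [8]. With $s:=\lfloor t/2\rfloor$, it is shown there that at least $(N/4s)^{s/2}$ index sets of size $s$ can be chosen with pairwise intersections smaller than $s/2$. Let $\nu$ be the common value of $\|\cdot\|_{\xi,q}^q$ on their indicator vectors. By (4), the value on a difference of two of them is at least $\nu/2$. In the metric $\|\cdot\|_q^q$, their images lie in a ball of radius $3m\nu/2$ and are at least $m\nu/4$ apart. A comparison of volumes gives $(N/4s)^{s/2}\le13^{m/q}$. Together with $m\ge t$, this proves (a).

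(b) We may assume $N\ge\max(100t,m)$, since the claim is trivial otherwise. Set $\epsilon:=\max(2\delta,t/N)\le1/100$. We take $\xi$ to be $r$-stable, with $r>q$ so close to $q$ that, after rescaling $A$,

$$(1-\epsilon)\|\mathbf x\|_q^q\le\|A\mathbf x\|_q^q\le(1+\epsilon)\|\mathbf x\|_q^q\qquad\text{for all $t$-sparse }\mathbf x.$$

Call $b_{i,j}:=|a_{i,j}|^q$ the mass of an entry. For a set $T$ of $t$ columns, let

$$\Delta(T):=\sum_i\Big(\sum_{j\in T}b_{i,j}-\max_{j\in T}b_{i,j}\Big).$$

For random signs $\sigma_j$,

$$\mathbf E\Big|\sum_{j\in T}\sigma_ja_{i,j}\Big|^q\le\Big(\sum_{j\in T}b_{i,j}^2\Big)^{1/2}\le\frac12\Big(\sum_{j\in T}b_{i,j}+\max_{j\in T}b_{i,j}\Big).$$

Summing over $i$ gives $(1-\epsilon)t\le(1+\epsilon)t-\Delta(T)/2$, that is,

$$\Delta(T)\le4\epsilon t.\tag{15}$$

Mark the $\ell:=\lceil50\epsilon N/t\rceil$ largest masses in each row, and choose $T$ uniformly at random. Given that $T$ contains the column of a fixed unmarked entry, it also contains that of a marked entry of the same row with probability at least $1-(1-\ell/N)^{t-1}\ge20\epsilon$. In that case the unmarked mass counts towards $\Delta(T)$. By (15), the total unmarked mass is at most $N/5$.

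Markov's inequality now provides at least $N/4$ columns with unmarked mass at most $2/5$ and with at most $d:=4m\ell/N\le204\epsilon m/t$ marked entries. In each of these columns the marked mass is at least $1/2$, so the $h:=\lceil20\epsilon d\rceil$ largest masses add up to at least $10\epsilon$. We decrease these $h$ masses to nonnegative multiples of $\epsilon/h$ with sum exactly $9\epsilon$.

Partition the rows into at most $4m/t$ blocks of size at most $t/2$. The *type* of such a column is the list of its $h$ decreased masses and of the blocks containing them. There are at most $2^{10h}(4m/t)^h$ types. Suppose that a set $T$ of $t$ columns had a single type. For each of the $h$ positions in the list, $t$ equal masses would then occupy at most $t/2$ rows. The function "sum minus maximum" is nondecreasing and superadditive, so we would have $\Delta(T)\ge9\epsilon t/2$, contradicting (15).

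Hence $N/4\le t\,(2^{12}m/t)^h$. Since $h\le1+C\epsilon^2m/t\le C(1+\delta^2m/t)$, the claim follows. ■

**Remark 6.1** *Independence in Theorem 1.1 cannot be weakened to invariance under sign changes. Split $N=t^2$ coordinates into $t$ blocks $I$ of size $t$, and let $(\xi_j)$ be a standard Gaussian vector placed on a uniformly chosen block. Then $\|\mathbf x\|_{\xi,1}$ is a multiple of $F(\mathbf x):=\sum_I\|\mathbf x_I\|_2$. Suppose that $F(\mathbf x)\le\|A\mathbf x\|_1\le\kappa F(\mathbf x)$ for all $t$-sparse $\mathbf x$. Then $\|A_I^\top\sigma\|_2\le\kappa$ for every sign vector $\sigma$, so each submatrix $A_I$ has Frobenius norm at most $\kappa$. If $\mathbf x$ has one randomly placed random sign in each block, then $t^2\le\mathbf E\|A\mathbf x\|_1^2\le m\,\mathbf E\|A\mathbf x\|_2^2\le m\kappa^2$. Thus $m\ge N/\kappa^2$.*
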